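# Logarithmically many valid controls suffice for synthetic control with interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control estimates can be badly biased when an intervention reaches the donor pool. For a factor model with $N$ units, He, Li, Shi and Miao obtain asymptotically normal estimates of direct and interference effects when all but $o(NT_*^{-1/2})$ units are nearly unaffected, where $T_*$ is the shorter of the pre- and post-intervention lengths. We show that almost all units may be affected. Suppose that the $m$ valid controls form a plurality, so that no other value of the post-intervention factor explains as many units. Under regularity conditions, if $m/\log(1+T_*)\to\infty$, a deconvolution estimator is asymptotically equivalent, for all units at once, to an oracle that observes the factors. The threshold is sharp: if $m=O\{\log(1+T_*)\}$, every estimator misses the oracle by a constant in some such model. No minimum effect size is required, the errors may be dependent with unknown unit-specific laws, and a single post-intervention observation is allowed.

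## 1 Introduction

The synthetic control method (Abadie et al., 2010) predicts the untreated outcome of a treated unit from the outcomes of donors. The prediction is misleading when the policy also changes those outcomes. A regional tax or pollution rule may affect most of the available donors, and the analyst may not know which ones were spared.

One response is to model the spillovers (Cao and Dowd, 2019). Another is to bound them and accept partial identification (Wei, 2026). He et al. (2024), building on Wang et al. (2017), instead estimate factor loadings before the intervention and treat affected units as outliers in a regression on these loadings. Their theorem for many units, Theorem 2, allows $o(NT_*^{-1/2})$ arbitrary effects and requires the other effects to have total absolute size $o(NT_*^{-1/2})$. It then gives asymptotic normality at rate $T_*^{1/2}$. With $o(N)$ in both places, it recovers each effect up to the unit's own noise, even from a post-intervention period of fixed length. In either case nearly every donor must be nearly valid.

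Related literatures tolerate more contamination. In a Gaussian location model, Kotekal and Gao (2024) estimate the null mean when fewer than half of the means are shifted arbitrarily. Diakonikolas et al. (2026) treat other known noise laws under a small constant contamination fraction. Harada (2026) estimates the realized factor with any limiting null proportion in $(0,1)$. That theory assumes known loadings, Gaussian errors, diverging signals and an estimator already localized near the truth. For invalid instruments, a plurality can replace a majority (Hartwig et al., 2017; Guo et al., 2018). Guo (2023) accommodates locally invalid instruments, and Mei et al. (2026) state the rule for hyperplanes. We are not aware of an oracle result in these works that allows both a vanishing valid fraction and effects comparable to the noise.

In this paper, we determine the order of the number of valid controls needed for oracle inference under plurality. Theorem 1 shows that $m/\log(1+T_*)\to\infty$ suffices, and Theorem 2 shows that this order cannot be reduced. The sparsity condition of He et al. for normality implies our plurality condition. So does a model in which the nonzero effects have bounded densities and only $cNT_*^{-1/2}$ units are valid, for any $c>0$. Thus $NT_*^{-1/2}$, previously a ceiling on the number of strongly affected units, is in that model a sufficient number of unaffected ones.

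Several ingredients are borrowed. The model and the two-stage regression view come from He et al. Qi and Chatterjee (2019) choose a coefficient by maximizing an estimated null proportion in a normal mixture. Our count uses the deconvolution kernel of Stefanski and Carroll (1990), applied to the mass of an atom as in Jin (2008) and van Es et al. (2008). Learning the noise law from pre-intervention windows follows Andrews (2003). The main new step is to control this count over all hyperplanes with error $o_p(m)$, where $m$ may be far smaller than $N^{1/2}$, while both the loadings and the noise laws are estimated.

Section 2 describes the model. Section 3 gives the method and the two theorems, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change between lines and do not depend on the panel size. Limits are taken along arbitrary sequences of models satisfying the assumptions.

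## 2 Factor model with interference

Unit 1 is treated after time $T_0$. For $1\le i\le N$ and $1\le t\le T$ we observe
$$
Y_{it}=\beta_{it}\mathbb 1(t>T_0)+\lambda_i^\top f_t+\varepsilon_{it}.
$$
The effects $\beta_{it}$, loadings $\lambda_i\in\mathbb R^r$ and factors $f_t\in\mathbb R^r$ are unknown and nonrandom. Put $T_1=T-T_0$, $T_*=\min(T_0,T_1)$ and $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$. A bar denotes an average over $t>T_0$. The targets are the direct effect $\bar\beta_1$ and the interference effects $\bar\beta_i$, $i\ge2$.

Throughout, $N,T_0\to\infty$. In the *long regime* $T_1\to\infty$, and in the *short regime* $T_1\ge1$ is fixed.

**Assumption 1 (Factor structure).** The number $r$ is fixed and known. We have $\|f_t\|\le C$, $\|\lambda_i\|\le C$, $T_0^{-1}\sum_{t\le T_0}f_tf_t^\top=I_r$ and $\Lambda^\top\Lambda/N\succeq cI_r$. A constant $B\ge\|\bar f\|+1$ is known.

**Assumption 2 (Errors).**

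(i) The vectors $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$ are strictly stationary and centered. Their covariance $\Sigma$ satisfies $\max_i\sum_j|\Sigma_{ij}|\le C$.

(ii) Their strong mixing coefficients satisfy $\alpha(h)\le\exp(-ch^{\gamma_1})$, and $P(|v^\top\varepsilon_t|>x)\le C\exp(-cx^{\gamma_2})$ for unit vectors $v$. Here $\gamma_1,\gamma_2>0$ and $1/\gamma:=1/\gamma_1+2/\gamma_2>1$.

(iii) A known sequence $\tau\to0$ bounds $T_*/N^2$ and $(\log N)^{2/\gamma-1}/T_0$. In the long regime it also bounds $1/T_1$.

(iv) In the short regime, the characteristic functions of the $\bar\varepsilon_i$ are bounded away from zero on each compact interval, uniformly in $i$ and $N$.

Apart from stationarity, the known bounds and part (iv), these conditions follow from Assumption 5, Condition D.5 and the rate conditions of He et al., after a change of factor coordinates. Their requirement $T_0/N^2\to0$ is weakened to $T_*/N^2\to0$. Part (iv) imposes no symmetry.

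Our benchmark observes all the factors and estimates each loading by least squares:
$$
\hat\beta_i^{\rm or}=\bar Y_i-\bar f^\top T_0^{-1}\sum_{t\le T_0}f_tY_{it}.
$$
Define
$$
\xi_i=T_0^{-1}\sum_{t\le T_0}f_t\varepsilon_{it},\qquad u_i(f)=T_*^{1/2}(\bar\varepsilon_i-\xi_i^\top f).
$$
Then $T_*^{1/2}(\hat\beta_i^{\rm or}-\bar\beta_i)=u_i(\bar f)$. For centered pre-intervention factors, this is the leading term in the normality proof of He et al.

## 3 Methodology for a plurality of valid controls

### 3.1 Identification

If the post-intervention factor mean were $f$, the same outcomes would be explained by the rescaled effects
$$
\mu_i(f)=T_*^{1/2}\{\bar\beta_i-\lambda_i^\top(f-\bar f)\}.
$$
Let $n(f,\delta)=|\{i:|\mu_i(f)|\le\delta\}|$. Fix a tolerance sequence $0\le\eta\to0$. The *valid controls* are $\mathcal C=\{i:T_*^{1/2}|\bar\beta_i|\le\eta\}$, and $m=|\mathcal C|$. Taking $\eta=0$ requires exact validity, while $\eta>0$ permits dense weak interference.

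**Assumption 3 (Plurality of valid controls).**

(i) For every $\rho>0$ there is $\delta\in(0,1)$ such that, for large $N$,
$$
n(f,\delta)\le(1-\delta)m\quad\text{whenever }T_*^{1/2}\|f-\bar f\|\ge\rho .
$$

(ii) For some $c_0>0$, at most $Cm$ units have $\|\lambda_i\|\le c_0$ or $|\mu_i(\bar f)|\le c_0$.

Part (ii) is a regularity condition and is automatic if $m\ge cN$.

Part (i) is needed if effects are to be identified by counting valid controls. If it fails, then along a subsequence there are $\delta\to0$ and $f$ with $T_*^{1/2}\|f-\bar f\|\ge\rho$ and $n(f,\delta)>(1-\delta)m$. Add $f-\bar f$ to the post-intervention factors and subtract $\lambda_i^\top(f-\bar f)$ from the effects. The outcomes are unchanged, and there are asymptotically at least as many valid controls at tolerance $\delta$. Yet some effect has moved by at least $c\rho T_*^{-1/2}$.

The assumption sets no minimum effect size. Many affected units may have effects of order $T_*^{-1/2}$, so that $\mathcal C$ cannot be selected consistently.

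**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If $\sum_i\min(1,T_*^{1/2}|\bar\beta_i|)=o(N)$, then Assumption 3 holds for some $\eta\to0$, with $m/N\to1$.*

*(ii) Let $\bar\beta_i=0$ on a set $\mathcal C$ of size $m\ge cNT_*^{-1/2}$, with $m/\log(1+T_*)\to\infty$. Suppose $m^{-1}\sum_{i\in\mathcal C}\lambda_i\lambda_i^\top\succeq cI_r$ and $\min_i\|\lambda_i\|\ge c$. Draw the other $\bar\beta_i$ independently of one another and of the errors, from densities bounded by $C$. Then, on events of probability tending to one, Assumption 3 holds with $\eta=0$ and nonrandom constants.*

Part (i) covers Assumption 6(b) of He et al., and their Assumption 6(a) in the short regime. In part (ii) the densities may depend on the loadings, and all nonzero effects may share a sign.

### 3.2 Estimation and inference

Let $\kappa$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$. It is twice continuously differentiable and supported on $[-1,1]$. Its characteristic function is $K(x)=\{\sin(x/4)/(x/4)\}^4$. For a characteristic function $\phi$ with no zero in $[-k,k]$, define the real function
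$$
g_k(x;\phi)=\int\kappa(s)\frac{e^{\mathrm iksx}}{\phi(ks)}\,ds .
$$
If $u$ has characteristic function $\phi$, then
$$
E\,g_k(\mu+u;\phi)=K(k\mu).\tag{1}
$$
Noisy residuals can therefore estimate $M_k(f)=\sum_iK\{k\mu_i(f)\}$, a smoothed count of the units with $|\mu_i(f)|\lesssim1/k$.

Put $\mathbb B=\{a\in\mathbb R^r:\|a\|\le B\}$ and $w(x)=(1+x^2)^{-3/4}$. The estimator has four steps.

- **Step 1.** Let $Y$ be the $N\times T_0$ pre-intervention outcome matrix. Let $\hat F=(\hat f_1,\dots,\hat f_{T_0})^\top$ be $T_0^{1/2}$ times its $r$ leading right singular vectors. Set $\hat\Lambda=Y\hat F/T_0$, $\hat\varepsilon_{it}=Y_{it}-\hat\lambda_i^\top\hat f_t$ and $\hat R_i(a)=T_*^{1/2}(\bar Y_i-\hat\lambda_i^\top a)$.

- **Step 2.** In the short regime, let $\hat G_i$ be the empirical distribution function of
$$\hat W_{it}=T_1^{-1/2}\sum_{s=1}^{T_1}\hat\varepsilon_{i,t+s},\qquad 0\le t\le T_0-T_1,$$
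and let $\hat\phi_{i,a}$ be its characteristic function. In the long regime, set $\hat\phi_{i,a}(\omega)=\exp\{-\hat V_i(a)\omega^2/2\}$, where
$$\hat V_i(a)=\max\Big\{0,\sum_{|t-s|\le b}\hat p_t(a)\hat p_s(a)\hat\sigma_i(|t-s|)\Big\}.$$
Here $b=\lceil\tau^{-1/8}\rceil$ and $\hat\sigma_i(h)=T_0^{-1}\sum_{t\le T_0-h}\hat\varepsilon_{it}\hat\varepsilon_{i,t+h}$. The weight $\hat p_t(a)$ is $-T_*^{1/2}\hat f_t^\top a/T_0$ for $t\le T_0$ and $T_*^{1/2}/T_1$ afterwards.

- **Step 3.** Compute
$$\hat m=\max_{a\in\mathbb B}\sum_iw\{\hat R_i(a)\},\qquad \hat L=\log\min\{1/\tau,\ \hat m/\log(1+T_*)\}.$$
Let $\hat k$ be the largest positive integer $k\le\hat L$ such that $|\hat\phi_{i,a}(\omega)|\ge1/\hat L$ for all $i$, $a\in\mathbb B$ and $|\omega|\le k$. If there is none, use $\hat a=0$ below. For integers $1\le k\le\hat k$, set $\hat M_k(a)=\sum_ig_k\{\hat R_i(a);\hat\phi_{i,a}\}$.

- **Step 4.** If $\eta$ is given, let $\hat a$ maximize $\hat M_k$ over $\mathbb B$, with $k=\min(\hat k,\lceil\eta^{-1/2}\rceil)$. If instead a number $m_0$ with $m_0/m\to1$ is given, let $\hat a$ maximize $\sum_{k\le\hat k}2^{-k}\min\{\hat M_k(a),m_0\}$ over $\mathbb B$. Return $\hat\beta_i=\bar Y_i-\hat\lambda_i^\top\hat a$.

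With exactly valid controls, the first option uses $k=\hat k$ and needs no knowledge of their number. The second option handles weak interference of unknown size.

**Assumption 4 (Dependence across units).** Either (a) there is a constant $\Delta\ge1$ such that
$$E\prod_i\Phi_i\le\prod_i(E\Phi_i^\Delta)^{1/\Delta}$$
whenever each $\Phi_i\ge0$ is a measurable function of $(\varepsilon_{i1},\dots,\varepsilon_{iT})$, or (b) the regime is long and $m\ge cN$.

By Hölder's inequality, (a) holds if the units can be split into $\Delta$ groups, each consisting of mutually independent series. This covers bounded clusters and dependency graphs of bounded degree. It also holds for jointly Gaussian series whose covariance is at most $\Delta$ times its block-diagonal part (Chen et al., 2015, Theorem 1). Case (b) adds no restriction on dependence.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $m/\log(1+T_*)\to\infty$. With either option in Step 4, the following hold.*

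*(i) In both regimes,*
$$\max_{1\le i\le N}T_*^{1/2}\,|\hat\beta_i-\hat\beta_i^{\rm or}|=o_p(1).$$

*(ii) In the long regime, for any sequence of units with $\operatorname{Var}u_i(\bar f)\ge c$,*
$$T_*^{1/2}(\hat\beta_i-\bar\beta_i)/\hat V_i(\hat a)^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*(iii) In the short regime, $\max_i|\hat\beta_i-\bar\beta_i-\bar\varepsilon_i|=o_p(1)$. For any sequence of units whose $\bar\varepsilon_i$ have densities bounded by $C$,*
$$\hat G_i\{T_1^{1/2}(\hat\beta_i-\bar\beta_i)\}\xrightarrow{d}\mathrm{Uniform}(0,1).$$

Parts (ii) and (iii) give asymptotically exact confidence intervals for direct and interference effects. For stationary errors and a known bound $B$, the setting of Theorem 2(ii) of He et al. is the special case $m_0=N$ under Assumption 4(b). Theorem 1 retains oracle accuracy as the number of valid controls falls from $N-o(N)$ to any order above $\log T_*$.

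### 3.3 The number of valid controls cannot be reduced

**Theorem 2.** *Let $(N,T_0,T_1)$ satisfy Assumption 2(iii) for some $\gamma\in(0,1)$. Let $2\le m\le A\log(1+T_*)$ for a constant $A$. There are finite families $\mathcal P_N$ of models with $r=1$, independent standard normal errors and exactly $m$ unaffected units, such that every sequence from these families satisfies Assumptions 1–4 with $\eta=0$, and every estimator $\tilde\beta_1$ satisfies*
$$
\liminf_{N\to\infty}\max_{P\in\mathcal P_N}P\big(|\tilde\beta_1-\hat\beta_1^{\rm or}|\ge1/3\big)\ge1/3 .
$$

The constants in Assumption 3 for these families depend on $A$. In the long regime the oracle is consistent, so the transition is abrupt. Above the logarithmic order, the effects can be estimated as if the factors were observed. At that order, no estimator is consistent along all admissible sequences.

## 4 Discussion

Under plurality, a vanishing fraction of valid donors supports oracle inference. The logarithm is the cost of comparing polynomially many values of the factor at resolution $T_*^{-1/2}$. If the effects are uniformly bounded, Lemma S.3 shows that Assumption 3 itself forces $m\ge cNT_*^{-1/2}$, the order attained in Proposition 1(ii).

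The results have limitations. We add stationarity and a known bound on $\bar f$ to the conditions of He et al. We need Assumption 4(a) when $m=o(N)$ or $T_1$ is fixed, and Assumption 2(iv) when $T_1$ is fixed. We do not treat fixed $N$, nor their consistency statement for $T_1\to\infty$ when all effects are small but exceed the noise level. Finally, $\hat k$ grows at most logarithmically, so the approximation may set in slowly. We make no claim about small panels.

# Supplementary Material

In Sections A and B the assumptions of Theorem 1 hold. Put
$$
q=\min\{1/\tau,\ m/\log(1+T_*)\}\to\infty,\qquad L=\log q,
$$
$$
d=(\log N/T_0)^{1/2},\qquad \zeta=N^{-1/2}+d^{1/2}.
$$
For large $N$ we have $N^{-2}\le\tau$, $d^2\le\tau$ and $\zeta\le2\tau^{1/4}$. In the long regime also $1/T_*\le\tau$. Call a quantity *small* if it is $O_p(\tau^c)$ for some $c>0$. A small quantity times a fixed power of $L$ is small.

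## A Loadings and noise laws

### A.1 Time series bounds

The covariance and fourth-moment inequalities for strongly mixing sequences (Rio, 2017, Chapters 1–2) give
$$|\operatorname{Cov}(v^\top\varepsilon_t,v^\top\varepsilon_{t+h})|\le C\|v\|^2e^{-ch^{\gamma_1}}$$
and, for an interval $I$ and nonrandom weights $p_t$,
$$
E\Big(\sum_{t\in I}p_tv^\top\varepsilon_t\Big)^2\le C\|v\|^2\sum_{t\in I}p_t^2,\qquad
E\Big(\sum_{t\in I}p_tv^\top\varepsilon_t\Big)^4\le C\|v\|^4|I|^2\max_{t\in I}p_t^4 .\tag{S.1}
$$

Consider a centered sequence with mixing coefficients at most $\exp(-ch^{\gamma_1})$ and tails at most $C\exp(-cx^{\gamma_2/2})$. By Theorem 1 of Merlevède et al. (2011), in its strong mixing form, its partial sums satisfy
$$P(|S_n|\ge x)\le ne^{-cx^\gamma}+2e^{-cx^2/n},\qquad n\ge4,\ x>1.$$
For at most $N^C$ such sequences, a union bound gives
$$
\max|S_n|/n=O_p\{(\log N/n)^{1/2}\}\quad\text{if }(\log N)^{2/\gamma-1}=o(n).\tag{S.2}
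$$
A centered product of two unit projections of the errors has such tails.

### A.2 A lemma for factor analysis

The next lemma is a uniform version of the expansion in Bai (2003). Let $F=(f_1,\dots,f_{T_0})^\top$, $H=F^\top\hat F/T_0$ and $R_i(f)=\mu_i(f)+u_i(f)$.

**Lemma S.1.** *We have $\|H\|\le1$, $H^\top H=I_r+o_p(1)$, $\max_i\|\xi_i\|=O_p(d)$, and*
$$
T_0^{-1/2}\|\hat F-FH\|+\max_i\Big\{T_0^{-1}\sum_{t\le T_0}(\hat\varepsilon_{it}-\varepsilon_{it})^2\Big\}^{1/2}=O_p(\zeta).
$$
*Moreover, $\max_i\sup_{a\in\mathbb B}|\hat R_i(a)-R_i(Ha)|$ is small.*

*Proof.* Write $Y=\Lambda F^\top+\mathcal E$, $S=\mathcal E\mathcal E^\top/T_0$ and $\Xi=\mathcal EF/T_0$. The rows of $\Xi$ are the $\xi_i^\top$. By (S.2),
$$
\max_i\|\xi_i\|+\max_{i,j}|S_{ij}-\Sigma_{ij}|+N^{-1/2}\max_i\Big\|\sum_j(S_{ij}-\Sigma_{ij})\lambda_j\Big\|=O_p(d).
$$
By (S.1), $\|\Xi\|_F$ and $\|\Xi^\top\Lambda\|$ are $O_p\{(N/T_0)^{1/2}\}$.

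Since $\|S\|\le C+O_p(Nd)$, we have $\|\mathcal E\|=O_p\{(NT_0)^{1/2}\zeta\}$. Let $D$ be the diagonal matrix of the $r$ largest eigenvalues of $Y^\top Y/(NT_0)$. Weyl's inequality gives $\|D^{-1}\|=O_p(1)$, and $\|\hat\Lambda\|=O_p(N^{1/2})$.

Let $\Pi$ and $\hat\Pi$ project onto the column spaces of $F$ and $\hat F$. The eigenvector equation $\hat F=Y^\top\hat\Lambda D^{-1}/N$ yields
$$
\hat F-FH=(I-\Pi)\hat F=N^{-1}(I-\Pi)\mathcal E^\top\hat\Lambda D^{-1}.\tag{S.3}
$$
Hence $\|\hat\Pi-\Pi\|=T_0^{-1/2}\|\hat F-FH\|=O_p(\zeta)$. The claims on $H$ follow from $H^\top H=\hat F^\top\Pi\hat F/T_0$. The residual matrix differs from $\mathcal E$ by $Y(\Pi-\hat\Pi)-\Xi F^\top$. The rows of $Y$ have norm $O_p(T_0^{1/2})$ uniformly, which proves the residual bound.

By (S.3),
$$
\hat\Lambda=(\Lambda+\Xi)H+\Theta,\qquad \Theta=N^{-1}\Gamma\hat\Lambda D^{-1},\qquad \Gamma=S-\Xi\Xi^\top .
$$
The initial bounds show that the rows of both $\Gamma$ and $\Gamma\Lambda$ have norm $O_p(1+N^{1/2}d)$, uniformly. Let $\theta$ be the largest row norm of $\Theta$. Substituting the first identity into the second and applying Cauchy–Schwarz gives
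$$
\theta\le O_p(N^{-1}+N^{-1/2}d)+O_p(N^{-1/2}+d)\,(T_0^{-1/2}+\theta).
$$
The coefficient of $\theta$ on the right is $o_p(1)$. Therefore
$$T_*^{1/2}\theta=O_p\{T_*^{1/2}/N+(\log N/N)^{1/2}+d\},$$
which is small. Finally, $|\hat R_i(a)-R_i(Ha)|\le BT_*^{1/2}\theta$. ∎

### A.3 A lemma for the noise laws

Let $\phi_{i,f}$ be the characteristic function of $u_i(f)$. Let $\Omega(f)$ be the covariance of $u(f)=(u_1(f),\dots,u_N(f))^\top$. By (S.1), for $f,f'\in\mathbb B$,
$$
\|\Omega(f)\|\le C,\qquad |\phi_{i,f}(\omega)-\phi_{i,f'}(\omega)|\le C|\omega|\,\|f-f'\|.\tag{S.4}
$$

**Lemma S.2.** *The following hold uniformly in $i$ and $a,f\in\mathbb B$.*

*(i) In the long regime, $\hat V_i(a)-\Omega_{ii}(Ha)$ is small, and for all $v\in\mathbb R^N$,*
$$
\big|Ee^{\mathrm iv^\top u(f)}-e^{-v^\top\Omega(f)v/2}\big|\le C(1+\|v\|)^3T_*^{-1/8}.\tag{S.5}
$$

*(ii) In both regimes, $\sup_{|\omega|\le2L}|\hat\phi_{i,a}(\omega)-\phi_{i,Ha}(\omega)|$ is small. With probability tending to one, all the estimated laws have second moment at most $C$. For each fixed $k$, the functions $|\phi_{i,f}|$ are eventually bounded away from zero on $[-k,k]$.*

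*Proof.* Write $u(f)=\sum_tp_t(f)\varepsilon_t$, where $p_t$ is defined like $\hat p_t$ with $f_t$ in place of $\hat f_t$. In a period of length $n\in\{T_0,T_1\}$ we have $|p_t(f)|\le Cn^{-1/2}$.

*Normal approximation.* Divide each period into blocks of length $\lceil n^{1/2}\rceil$, each preceded by a gap of length $\lceil n^{1/4}\rceil$. Discard the gaps and the last incomplete piece. By (S.1), this changes $v^\top u(f)$ by at most $C\|v\|T_*^{-1/8}$ in $L_2$.

Factoring the characteristic function one block at a time costs at most $16\alpha(\lceil n^{1/4}\rceil)$ per block, and $C/T_*$ in total. By (S.1), each block sum has third absolute moment at most $C\|v\|^3n^{-3/4}$. Replacing each by a normal variable of the same variance therefore costs $C\|v\|^3T_*^{-1/4}$ in total. The $L_2$ bound and the decay of covariances show that the block variances sum to $v^\top\Omega(f)v+O(\|v\|^2T_*^{-1/8})$. This proves (S.5).

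*Variance estimation.* Let $\sigma_i(h)=E\varepsilon_{it}\varepsilon_{i,t+h}$. For $h\le b$, split the products $\varepsilon_{it}\varepsilon_{i,t+h}$ according to $t$ modulo $2b$. Each subsequence satisfies the original mixing bound and has length of order $T_0/b$. Since $b\tau\to0$, (S.2) applies. Together with Lemma S.1 it gives
$$\max_{i,\,h\le b}|\hat\sigma_i(h)-\sigma_i(h)|=O_p(\zeta+b^{1/2}d+b/T_0).$$
Also $\sum_tp_t(f)^2\le1+B^2$ and $\sum_t\{\hat p_t(a)-p_t(Ha)\}^2=O_p(\zeta^2)$. Consequently,
$$
|\hat V_i(a)-\Omega_{ii}(Ha)|\le O_p(b\zeta+b^{3/2}d+b^2/T_0)+C\sum_{h>b}e^{-ch^{\gamma_1}},
$$
which is small. This proves (i). With (S.4), it also proves (ii) in the long regime.

*Short regime.* Eventually $T_*=T_1$. Define $W_{it}$ like $\hat W_{it}$, using the true errors. By stationarity it has the same characteristic function $\psi_i$ as $T_1^{1/2}\bar\varepsilon_i$. By (S.1), $|\psi_i(\omega)-\phi_{i,f}(\omega)|\le C|\omega|T_0^{-1/2}$. Assumption 2(iv) now gives the lower bound in (ii).

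Apply (S.2) to the centered versions of $W_{it}^2$, $\cos(\omega W_{it})$ and $\sin(\omega W_{it})$, with $\omega$ on a grid of mesh $\tau$ in $[-2L,2L]$. The grid has at most $CN^3$ points. The empirical second moments are then at most $C$ with probability tending to one, so the empirical characteristic functions are uniformly Lipschitz. They therefore differ from $\psi_i$ by $O_p(d+\tau)$ on the whole interval. By Lemma S.1, the root mean square of $\hat W_{it}-W_{it}$ over $t$ is $O_p(\zeta)$. Passing to $\hat W_{it}$ preserves the moment bound and adds an error $O_p(L\zeta)$. ∎

## B Proof of Theorem 1

### B.1 Two deterministic lemmas

The first lemma shows that only $O(m)$ units matter near any hyperplane. This is why the stochastic error does not grow with $N$.

**Lemma S.3.** *For large $N$, all $f\in\mathbb R^r$ and all $x\ge1$,*
$$n(f,x)\le Cxm,\qquad \sum_iw\{\mu_i(f)\}\le Cm.$$
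*For $\rho,\delta$ as in Assumption 3(i), there is a constant $C_\delta$ such that*
$$
M_k(f)\le(1-\delta+C_\delta k^{-4})m\quad\text{for } k\ge1,\ T_*^{1/2}\|f-\bar f\|\ge\rho .\tag{S.6}
$$

*Proof.* Let $C_1$ bound $\|\lambda_i\|$. Apply Assumption 3(i) with $\rho_0=c_0/(2C_1)$, and reduce the resulting $\delta_0$ so that $\delta_0\le c_0/2$. Apart from at most $Cm$ units, we have $\|\lambda_i\|>c_0$ and $|\mu_i(\bar f)|>c_0$.

Consider such a unit with $|\mu_i(f)|\le x$. Some coordinate satisfies $|\lambda_{ij}|\ge c_0r^{-1/2}$. With $e_j$ the $j$th basis vector,
$$\mu_i(f+T_*^{-1/2}ze_j)=\mu_i(f)-\lambda_{ij}z$$
vanishes at some $|z|\le r^{1/2}x/c_0$. Round $z$ to a multiple of $\delta_0/C_1$. This gives a point $f'$ with $|\mu_i(f')|\le\delta_0$, from a list of at most $Cx$ points that does not depend on $i$. Moreover,
$$T_*^{1/2}\|f'-\bar f\|\ge|\mu_i(\bar f)-\mu_i(f')|/C_1\ge\rho_0 .$$
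Each such point accounts for at most $m$ units, so $n(f,x)\le Cxm$.

It follows that
$$\sum_iw\{\mu_i(f)\}\le n(f,1)+\sum_{j\ge0}2^{-3j/2}n(f,2^{j+1})\le Cm.$$
For (S.6), use $K\le1$ when $|\mu_i(f)|\le\delta$. For $|\mu|>\delta$, use $K(k\mu)\le256(k\mu)^{-4}\le C_\delta k^{-4}w(\mu)$. ∎

Fix $C_2$ at least as large as the second-moment bounds in (S.4) and Lemma S.2. Call a characteristic function *$k$-regular* if its law has second moment at most $C_2$ and its modulus is at least $1/(4L)$ on $[-k,k]$.

**Lemma S.4.** *Let $L\ge1$ and $1\le k\le2L$, and let $\phi,\psi$ be $k$-regular. Then*
$$|g_k(x;\phi)|+|g_k'(x;\phi)|\le CL^4/(1+x^2).$$
*If $|x-y|\le z\le1$ and $\sup_{|\omega|\le k}|\phi(\omega)-\psi(\omega)|\le z$, then*
$$|g_k(x;\phi)-g_k(y;\psi)|\le CL^4z^{1/4}w(x).$$

*Proof.* Directly, $|g_k|\le4L$. The first two derivatives of $\phi$ are bounded, so the second derivative of $\kappa(s)/\phi(ks)$ is at most $Ck^2L^3$ in modulus. Two integrations by parts, with no boundary terms, give $x^2|g_k(x;\phi)|\le CL^3$. Replacing $\kappa(s)$ by $\mathrm iks\kappa(s)$ gives the bound on $g_k'$.

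Next,
$$|g_k(x;\phi)-g_k(x;\psi)|\le\min\{16L^2z,\ CL^4/(1+x^2)\}\le CL^4z^{1/4}w(x).$$
The derivative bound controls the change from $x$ to $y$. ∎

### B.2 A uniform law of large numbers

Let $\mathcal F_k$ be the nonrandom set of $f\in\mathbb B$ for which every $\phi_{i,f}$ is $k$-regular. For $f\in\mathcal F_k$, set
$$Z_k(f)=\sum_ig_k\{R_i(f);\phi_{i,f}\}-M_k(f).$$
It has mean zero by (1).

**Lemma S.5.** *We have*
$$\sup_{f\in\mathbb B}\sum_iw\{R_i(f)\}=O_p(m),\qquad \max_{1\le k\le2L}\ \sup_{f\in\mathcal F_k}|Z_k(f)|=o_p(m).$$

*Proof.* We repeatedly use
$$\{1+(x+y)^2\}^{-1}\le2(1+y^2)/(1+x^2).\tag{S.7}$$

*Under Assumption 4(a).* By (S.7), (S.4) and Lemma S.3, $\sum_iEw\{R_i(f)\}\le Cm$. Fix $f\in\mathbb B$ and nonrandom functions $h_i$ with $|h_i|\le w$. Put $X_i=h_i\{R_i(f)\}-Eh_i\{R_i(f)\}$. Each $X_i$ depends only on the errors of unit $i$. Also $|X_i|\le2$ and $\sum_iEX_i^2\le Cm$. For $|s|\le1/(2\Delta)$,
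$$Ee^{s\sum_iX_i}\le\prod_i\big(Ee^{s\Delta X_i}\big)^{1/\Delta}\le e^{C\Delta s^2m}.$$
Hence
$$P\Big(\Big|\sum_iX_i\Big|>zm\Big)\le2e^{-cz^2m},\qquad 0<z\le1.\tag{S.8}$$

Choose nets of mesh $q^{-1}T_*^{-1/2}$ inside $\mathbb B$ and inside each nonempty $\mathcal F_k$. The logarithm of their total size is at most
$$C\{\log q+\log(1+T_*)\}\le Cmq^{-1/2},$$
because $m\ge q\log(1+T_*)$. Apply (S.8) with $z=q^{-1/8}$, first to $h_i=w$ and then to $h_i=g_k(\cdot;\phi_{i,f})/(CL^4)$. With probability tending to one, at all points of the respective nets,
$$\sum_iw\{R_i(f)\}\le Cm,\qquad |Z_k(f)|\le CL^4q^{-1/8}m .$$

On the event $\max_i\|\xi_i\|\le1$, moving to a nearest net point changes $R_i$ and $\mu_i$ by at most $C/q$. By (S.7), the first bound extends to $\mathbb B$. By (S.4), the move changes $\phi_{i,f}$ by at most $CL/q$ on $[-k,k]$. Lemma S.4, which also applies to $K(kx)=g_k(x;1)$, shows that it changes $Z_k$ by at most $CL^5q^{-1/4}m=o(m)$.

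*Under Assumption 4(b).* The first claim holds because $N\le Cm$. For fixed $f\in\mathcal F_k$, the covariance of the $i$th and $j$th summands of $Z_k(f)$ is
$$
\iint\kappa(s)\kappa(s')e^{\mathrm ik(s\mu_i+s'\mu_j)}\,
\frac{Ee^{\mathrm ik(su_i+s'u_j)}-\phi_{i,f}(ks)\phi_{j,f}(ks')}{\phi_{i,f}(ks)\phi_{j,f}(ks')}\,ds\,ds',
$$
where $\mu_i$ and $u_i$ are evaluated at $f$. By (S.5), its modulus is at most $CL^5\{T_*^{-1/8}+|\Omega_{ij}(f)|\}$. By (S.4), $\sum_{i,j}|\Omega_{ij}(f)|\le N\|\Omega(f)\|_F\le CN^{3/2}$. Thus
$$\operatorname{Var}Z_k(f)\le CL^5q^{-1/8}N^2.\tag{S.9}$$

The functions $i\mapsto\mu_i(f)$ lie in a linear space of dimension at most $r+1$. Their arctangents therefore form a bounded VC-subgraph class. Its $L_2$ covering number at radius $z<1$ is at most $(C/z)^C$ under any probability measure, with $C$ depending only on $r$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

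Take $z=L^{-21}$ and intersect such a cover with a Euclidean cover of $\mathbb B$. We obtain at most $L^C$ points of $\mathcal F_k$ such that every $f\in\mathcal F_k$ has a representative $f'$ with
$$\|f-f'\|\le z,\qquad N^{-1}\sum_iA_i^2\le z^2,\qquad A_i:=|\arctan\mu_i(f)-\arctan\mu_i(f')| .$$
By (S.9), Chebyshev's inequality and a union bound, $Z_k=o_p(N)$ at all representatives and all $k\le2L$ simultaneously.

Let $U_i=1+T_*^{1/2}(|\bar\varepsilon_i|+\|\xi_i\|)$. By (S.1), $EU_i^4\le C$. In passing from $f$ to $f'$, change first $\phi_{i,f}$, then $u_i(f)$, and then $\mu_i(f)$. By Lemma S.4, (S.4) and (S.7), the $i$th summand changes by at most
$$CL^4\{(Lz)^{1/4}+zU_i+U_i^2A_i\}.$$
The sum of these bounds is at most $CN/L+CL^4z(N\sum_iU_i^4)^{1/2}$. This does not depend on $f$ or $k$ and has expectation $o(N)$. By (1), that expectation also bounds the change in $M_k$. The second claim follows. ∎

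### B.3 Completion of the proof

By Lemma S.1, $H\mathbb B\subset\mathbb B$. With probability tending to one, $a^*=H^{-1}\bar f$ exists and lies in $\mathbb B$.

*The choice of $\hat k$.* Lemmas S.1 and S.5 give $\hat m=O_p(m)$. Jensen's inequality gives
$$\hat m\ge m\Big\{1+m^{-1}\sum_{i\in\mathcal C}\hat R_i(a^*)^2\Big\}^{-3/4}.$$
The average in braces is $O_p(1)$ by Lemma S.1 and (S.4). Hence $\hat L=L+O_p(1)$, and $L/2\le\hat L\le2L$ with probability tending to one.

Lemma S.2(ii) now has two consequences. First, $\hat k\to\infty$ in probability. Second, with probability tending to one, both $\hat\phi_{i,a}$ and $\phi_{i,Ha}$ are $k$-regular for all $i$, $a\in\mathbb B$ and $k\le\hat k$. By Lemmas S.1, S.2 and S.4, replacing $\hat R_i(a)$ and $\hat\phi_{i,a}$ by $R_i(Ha)$ and $\phi_{i,Ha}$ changes $\hat M_k(a)$ by a small multiple of $\sum_iw\{R_i(Ha)\}$. Lemma S.5 then yields
$$\max_{k\le\hat k}\ \sup_{a\in\mathbb B}|\hat M_k(a)-M_k(Ha)|=o_p(m).\tag{S.10}$$

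*The maximizer.* Fix $\rho>0$ and take $\delta$ from Assumption 3(i). Call $a$ distant if $T_*^{1/2}\|Ha-\bar f\|\ge\rho$.

With the first option of Step 4, $k\to\infty$ in probability and $k\eta\to0$. Since $K\ge0$,
$$M_k(\bar f)\ge m\min_{|x|\le k\eta}K(x)=\{1-o(1)\}m.$$
By (S.10), the criterion at $a^*$ is at least $\{1-o_p(1)\}m$. By (S.6), its supremum over distant points is at most $\{1-\delta+o_p(1)\}m$.

With the second option, the same lower bound on $M_k(\bar f)$ holds for each fixed $k$, and all $M_k$ are nonnegative. The criterion at $a^*$ is again at least $\{1-o_p(1)\}m$. Choose a fixed $k_0$ with $C_\delta k_0^{-4}\le\delta/2$. Every term is capped at $m_0$, so the supremum over distant points is at most $\{1-2^{-k_0-1}\delta+o_p(1)\}m$.

In both cases $\hat a$ is not distant, with probability tending to one. Since $\rho$ was arbitrary, $T_*^{1/2}\|H\hat a-\bar f\|=o_p(1)$.

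*The three claims.* We have $T_*^{1/2}\hat\beta_i=\hat R_i(\hat a)$ and $T_*^{1/2}\hat\beta_i^{\rm or}=R_i(\bar f)$. Moreover,
$$R_i(H\hat a)-R_i(\bar f)=-T_*^{1/2}(\lambda_i+\xi_i)^\top(H\hat a-\bar f).$$
Lemma S.1 now proves (i).

For (ii), $\Omega_{ii}$ is uniformly Lipschitz on $\mathbb B$ by (S.1). Lemma S.2 thus gives $\hat V_i(\hat a)=\Omega_{ii}(\bar f)+o_p(1)$. Combine this with (i) and (S.5).

The first claim of (iii) follows from (i) and $\max_i\|\xi_i\|=o_p(1)$. For the second, let $G_i$ be the distribution function of $T_1^{1/2}\bar\varepsilon_i$, which is Lipschitz. For fixed $x_0>0$, Esseen's smoothing inequality gives
$$\sup_x|\hat G_i(x)-G_i(x)|\le C\int_{-x_0}^{x_0}\frac{|\hat\phi_{i,a}(\omega)-\psi_i(\omega)|}{|\omega|}\,d\omega+\frac C{x_0}.$$
The numerator is uniformly $o_p(1)$, and it is at most $C|\omega|$ with probability tending to one. So the integral is $o_p(1)$. Letting $x_0\to\infty$ shows that the left side is $o_p(1)$. The statistic in (iii) therefore equals $G_i(T_1^{1/2}\bar\varepsilon_i)+o_p(1)$, and its leading term is uniform. ∎

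## C Proof of Theorem 2

*Construction.* Let $J=\lfloor T_*^{1/4}\rfloor$ and $\nu=\min\{1/4,(18A)^{-1/2}\}$. Define centers $x_j=1+j/J$ for $1\le j\le J$ and $x_j=2+j/J$ for $J<j\le2J$. Since $T_*=o(N^2)$, we have $2Jm=o(N)$. For large $N$ we can therefore choose $2J$ disjoint groups of $m$ donors.

Take $f_t=1$ for $t\le T_0$. Unit $i$ has mean $\lambda_i$ before the intervention and a constant mean $y_i$ afterwards. Call $z_i=y_i/\lambda_i$ its position.

Under a reference law $P_0$, group $j$ has $\lceil m/2\rceil$ units at position $x_j$ and the rest at $x_j+\nu T_*^{-1/2}$. If $T_1\le T_0$, realize these positions by $\lambda_i=1$ and $y_i=z_i$. Otherwise use $y_i=x_j$ and $\lambda_i=x_j/z_i$. In both cases $4/5\le\lambda_i\le1$. Units outside the groups, including unit 1, have $\lambda_i=1$ and $y_i=5+i$.

The model $P_j$ differs from $P_0$ only in that all of group $j$ is at $x_j$. Its post-intervention factor is $x_j$ and its effects are $y_i-\lambda_ix_j$. Put $\mathcal P_N=\{P_1,\dots,P_{2J}\}$.

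*The assumptions.* Under $P_j$, exactly the units of group $j$ are unaffected, and $\mu_i(f)=T_*^{1/2}\lambda_i(z_i-f)$. Distinct positions are at least $\nu T_*^{-1/2}$ apart. Let $\delta=\min(\nu,\rho)/4$. If $T_*^{1/2}|f-x_j|\ge\rho$, the units counted by $n(f,\delta)$ share a single position other than $x_j$. Hence $n(f,\delta)\le\lceil m/2\rceil\le2m/3$, and Assumption 3(i) holds. Assumption 3(ii) holds with $c_0=\nu/2$. The other assumptions hold with $B=5$, $\gamma_2=2$ and $\Delta=1$.

*Testing.* The likelihood ratios $dP_j/dP_0$ depend on disjoint groups and are independent under $P_0$. The squared distance between the mean vectors of $P_j$ and $P_0$ is at most $m\nu^2/2$. Each ratio therefore has second moment at most $(1+T_*)^s$, where $s=A\nu^2/2\le1/36$.

Let $Q_1$ and $Q_2$ be the uniform mixtures of the first $J$ and the last $J$ models. By convexity in the exponent, and because $1+T_*\le(J+1)^4$,
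$$
\chi^2(Q_l,P_0)\le\frac{(1+T_*)^s-1}{J}\le4s\,\frac{(1+T_*)^{1/4}-1}{J}\le\frac19,\qquad l=1,2.
$$
Each $Q_l$ is thus within $1/6$ of $P_0$ in total variation. The two error probabilities of any test between $Q_1$ and $Q_2$ sum to at least $2/3$.

Apply this to the test $\bar Y_1-\tilde\beta_1>5/2$. The two sets of centers lie in $[1,2]$ and $[3,4]$, so for some $j$,
$$P_j\big(|\bar Y_1-\tilde\beta_1-x_j|\ge1/2\big)\ge1/3 .$$
Under $P_j$, $\hat\beta_1^{\rm or}=\bar Y_1-x_j-\xi_1x_j$, where $\xi_1\sim\mathcal N(0,1/T_0)$ and $x_j\le4$. The theorem follows. ∎

## D Proof of Proposition 1

We first record a fact. Suppose bounded loadings have average outer product at least $cI_r$ over a set of units, and let $v$ be a unit vector. Splitting the average of $(\lambda_i^\top v)^2$ at the level $c/2$ shows that a fraction at least $c_1$ of these units have $|\lambda_i^\top v|\ge c_1$. The constant $c_1>0$ does not depend on $v$.

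(i) Let $\eta^2=N^{-1}\sum_i\min(1,T_*^{1/2}|\bar\beta_i|)$. Markov's inequality gives $m\ge(1-\eta)N$ for large $N$. If $T_*^{1/2}\|f-\bar f\|\ge\rho$, at least $(c_1-\eta)N$ valid units have $|\mu_i(f)|\ge c_1\rho-\eta$. This proves Assumption 3(i) with $\delta=c_1\min(1,\rho)/2$. Assumption 3(ii) holds because $N\le2m$.

(ii) Almost surely the drawn effects are nonzero. For fixed $f$ and $\delta_0>0$, the number of $i\notin\mathcal C$ with $|\mu_i(f)|\le\delta_0$ is a sum of independent indicators. Its mean is at most $2C\delta_0NT_*^{-1/2}\le C_3\delta_0m$. Fix $\delta_0$ so that $2C_3\delta_0\le c_1/3$.

If a set $\mathcal S$ of affected units satisfies these inequalities at some $f$, the polyhedron $\{f:|\mu_i(f)|\le\delta_0,\ i\in\mathcal S\}$ is nonempty. A minimal face of it is an affine space defined by at most $r$ equations $\mu_i(f)=\pm\delta_0$. It therefore suffices to count at the minimum-norm solutions of such systems, of which there are at most $(2N+1)^r$.

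For one system, condition on the effects of its defining units. Chernoff's bound shows that the count exceeds $r+2C_3\delta_0m$ with probability at most $e^{-cm}$. Since $\log N\le C+\log m+\log T_*=o(m)$, a union bound gives
$$\sup_f|\{i\notin\mathcal C:|\mu_i(f)|\le\delta_0\}|\le c_1m/2$$
with probability tending to one.

On this event, taking $f=\bar f$ proves Assumption 3(ii). If $T_*^{1/2}\|f-\bar f\|\ge\rho$, at least $c_1m$ valid units have $|\mu_i(f)|\ge c_1\rho$. For $\delta=\min(\delta_0,c_1\rho/2,c_1/2)$ we obtain $n(f,\delta)\le(1-c_1/2)m\le(1-\delta)m$. This proves Assumption 3(i). ∎
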